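# Inverse LP with interval coefficients: how wild can a continuous optimal value function be?

Claude

*Autonomous unpublished manuscript*

**Abstract** In inverse linear programming with interval coefficients, the data of a linear program are chosen from independent intervals so that the optimal value meets a demand. Černý and Hladík asked when the optimal value function $F$ is continuous, and when it obeys a Lipschitz or similar condition. Let $k$ be the number of intervals in the constraint matrix. We prove that if $F$ is finite and continuous on the whole box of scenarios, then it is Hölder with exponent $2^{-O(k)}$, whatever the size of the program. We construct programs with $O(k)$ rows and columns, and with continuous $F$, for which no exponent above $3^{-k/3}$ works. For these programs, approximating the optimal parameter set to a fixed accuracy in the optimal value can take doubly exponentially many convex pieces. When $F$ is Lipschitz, its best constant can be doubly exponential in $k$; for rational data of size polynomial in $k$, it is at most doubly exponential. For rational data and finite $F$, testing continuity and testing the Lipschitz condition are both complete for the universal theory of the reals.

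**Keywords** Interval linear programming · Inverse optimization · Hölder continuity · Computational complexity

## 1 Introduction

### 1.1 The inverse problem: definition

Consider the optimal value function

$$F(A,b,c)=\min\{c^Tx : Ax=b,\ x\ge 0\},\qquad A\in\mathbb R^{m\times n}. \tag{1}$$

Each coefficient ranges over its own closed bounded interval, independently of the others. A coefficient whose interval is a single point is *crisp*. The admissible *scenarios* $\theta=(A,b,c)$ form a box $\Theta$, and $\|\cdot\|$ denotes the maximum norm. Given a demand $f_0$, the inverse problem asks for a point of the *optimal parameter set*

$$\Theta^*=\{\theta\in\Theta : F(\theta)=f_0\}.$$

**Definition 1** The function $F$ is *Hölder with exponent* $\mu>0$ *and constant* $K$ if $|F(\theta)-F(\theta')|\le K\|\theta-\theta'\|^\mu$ for all $\theta,\theta'\in\Theta$. For $\mu=1$ it is *Lipschitz*.

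### 1.2 Motivation and an example

Suppose that we have found a point of $\Theta^*$. How many of its digits must be kept if the demand is to be met approximately? How finely must $\Theta$ be subdivided to locate $\Theta^*$? Both answers depend on the modulus of continuity of $F$. Two intervals already suffice to separate continuity from the Lipschitz condition.

**Example 1** For $\alpha,\gamma\in[0,1]$, maximize $g$ over nonnegative variables subject to

$$z\le1,\qquad s=z+g,\qquad g\le v,\qquad \alpha s\le v,\qquad v\le\gamma z.$$

The optimal value is $\gamma$ for $\alpha=0$, and $\min\{\gamma,\max\{0,\gamma-\alpha\}/\alpha\}$ for $\alpha>0$. It is continuous on $[0,1]^2$. For small $t>0$, however, it equals $0$ at $(t,t)$ and $t$ at $(t,t+t^2)$.

### 1.3 Problems and questions

Černý and Hladík (2015) list ten problems on inverse optimization. We address three of them for the model (1), and keep their numbering.

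- *Problem 5* asks for a convenient exact or approximate description of $\Theta^*$. They show that $\Theta^*$ is a union of polytopes, one per basis, if only $b$ or only $c$ contains intervals.
- *Problem 6* asks for a test of continuity of $F$ on $\Theta$. They note that only sufficient conditions are available.
- *Problem 10* asks whether $F$ is Lipschitz, or is tame in some other sense. Their Proposition 1 bounds the number of Binary Search steps in terms of $\log_2\kappa$, where $\kappa$ is a Lipschitz constant of $F$ on $\Theta$.

*Bibliographic remark.* Sufficient conditions for continuity are given by Wets (1985) and Mostafaee et al. (2016). Lipschitz estimates are known for a fixed matrix (Gisbert et al. 2019) and at a positive distance from primal and dual infeasibility (Renegar 1994). Hladík (2023) proves that computing a worst-case derivative at a given scenario is NP-hard. Boveroux et al. (2026) prove NP-completeness results for optimizing $F$ when one parameter enters many matrix entries. We know of no earlier lower bound of the kind proved here for independent intervals, and of no earlier complexity classification of Problems 6 and 10.

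For general semialgebraic functions, exponential bounds on Łojasiewicz exponents are known, and chains of repeated powers show that they are needed (Solernó 1991; Basu and Mohammad-Nezhad 2022). We borrow both the idea of such chains and the method of proving the upper bounds. The obstacle in our model is that a parameter occupies just one entry of the data, so it cannot be multiplied by itself. Moreover, $F$ must remain continuous on the entire box.

## 2 Contribution of this paper

Let $k\ge1$ be the number of non-crisp entries of $A$. The vectors $b$ and $c$ may contain any number of intervals. For rational data, $L$ is the bit-size of the input. All constants hidden in $O(\cdot)$ are absolute.

The table summarizes our bounds for finite and continuous $F$. The examples have $O(k)$ rows and columns, with $k\ge6$ divisible by three.

| Quantity | Examples | Upper bound |
|---|---|---|
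| Reciprocal of the best Hölder exponent | $\ge3^{k/3}$ | $2^{O(k)}$ |
| $\log_2$ of the best Lipschitz constant, if $F$ is Lipschitz | $\ge2^{k/3-1}$ | $2^{O(k)}L^{O(1)}$ |
| $\log_2$ of the number of convex pieces needed for $\Theta^*$ at accuracy $1/8$ | $\ge3^{k/3-1}-2$ | $2^{O(k)}L^{O(1)}$ |

We also show that Problems 6 and 10 are $\forall\mathbb R$-complete for rational data and finite $F$. Here $\forall\mathbb R$ is the class of problems that reduce in polynomial time to deciding universal sentences over the reals. It contains coNP, and its complementary class is $\exists\mathbb R$.

Our examples are written as maximization problems in nonnegative variables, and $F$ then denotes the maximum. A term such as $\alpha(z+g)$ abbreviates $\alpha s$, where $s=z+g$ is a new variable. Thus every interval occurs in exactly one entry. Adding slack variables and negating the objective gives the form (1), and changes only the sign of $F$.

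## 3 Negative results

### 3.1 An exponentially small Hölder exponent

**Theorem 1** *For every $r\ge1$ there is an interval LP with $O(r)$ rows and columns and with the following properties.*

(a) *Its crisp coefficients belong to $\{0,\pm1\}$. It has $k=3r$ intervals, all in the matrix and all equal to $[0,1]$ or $[-1,0]$.*

(b) *The feasible sets are nonempty and uniformly bounded. The function $F$ is continuous on $\Theta$ and monotone in each coefficient.*

(c) *For every $t\in(0,\frac12]$ there are $\theta,\theta'\in\Theta$ with*

$$F(\theta)=0,\qquad F(\theta')=t,\qquad \|\theta-\theta'\|=t^{3^r}.$$

*In particular, $F$ is not Hölder with any exponent greater than $3^{-k/3}$.*

The program is a chain of blocks, each of which can turn an input $a^3$ into an output $a$. For $\alpha,\beta,\gamma\in[0,1]$ and $w\ge0$, let $\varphi(\alpha,\beta,\gamma,w)$ be the maximum of $g$ over $g,u,v,z\ge0$ subject to

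$$z\le1,\quad g\le u\le v,\quad \alpha(z+g)\le u,\quad \beta(z+u)\le v,\quad v\le\gamma z+w. \tag{2}$$

**Lemma 1** *The function $\varphi$ is nonnegative and continuous. It is nonincreasing in $\alpha,\beta$ and nondecreasing in $\gamma,w$. If $0<a\le\frac12$, $d,w\ge0$ and $d+w\le a^3$, then*

$$\varphi(a,\,a,\,a+a^2+d,\,w)=\frac{d+w}{a^2}. \tag{3}$$

*Proof* The zero vector is feasible, and $g\le u\le v\le1+w$. Monotonicity is clear. Along a convergent sequence of parameters, optimal solutions are bounded and their limit points are feasible. Hence $\varphi$ is upper semicontinuous.

Lower semicontinuity is trivial where $\varphi=0$. Otherwise, take an optimal $(g,u,v,z)$ and any $g'\in(0,g)$. Then

$$\max\{g',\ \alpha(z+g')\}<u.$$

Indeed, for $\alpha>0$ we have $\alpha(z+g')<\alpha(z+g)\le u$, and for $\alpha=0$ we use $u\ge g>0$. Choose $u'$ strictly between the two sides. In the same way, $\max\{u',\beta(z+u')\}<v$; choose $v'$ strictly between these two numbers. The point $(g',u',v',z)$ is feasible and satisfies the three parameter-dependent constraints strictly. It therefore stays feasible for nearby parameters. Letting $g'\to g$ proves lower semicontinuity.

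For the parameters in (3), every feasible point satisfies

$$(a+a^2)z+a^2g\le v\le(a+a^2+d)z+w,$$

so $a^2g\le d+w$. Conversely, put $z=1$, $g=(d+w)/a^2$, $u=a(1+g)$ and $v=a(1+u)$. Since $g\le a$, we have $g\le u$ and hence $u\le v$. The last constraint of (2) holds with equality. □

*Proof of Theorem 1* Take $r$ copies of (2). Copy $j$ has its own variables and its own parameters $(\alpha_j,\beta_j,\gamma_j)\in[0,1]^3$. In copy $j<r$ replace $w$ by the variable $g_{j+1}$, and in copy $r$ put $w=0$. Maximize $g_1$.

This gives (a). Zero is feasible, and $g_j\le u_j\le v_j\le r$, so the feasible sets are uniformly bounded. As $\varphi$ is nondecreasing in $w$, we have $F=G_1$, where

$$G_{r+1}=0,\qquad G_j=\varphi(\alpha_j,\beta_j,\gamma_j,G_{j+1}).$$

Lemma 1 now gives (b).

For (c), put $h_j=t^{3^{j-1}}$, so that $h_{j+1}=h_j^3$. Set

$$(\alpha_j,\beta_j,\gamma_j)=(h_j,\,h_j,\,h_j+h_j^2)\qquad\text{for } j<r. \tag{4}$$

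Applying (3) to blocks $r-1,\dots,1$ shows that

$$G_r=\lambda h_r\quad\Longrightarrow\quad F=\lambda t\qquad(0\le\lambda\le1). \tag{5}$$

Give the last block the parameters $(h_r,\,h_r,\,h_r+h_r^2+\lambda h_r^3)$, which lie in $[0,1]^3$. Then $G_r=\lambda h_r$ by (3). The choices $\lambda=0$ and $\lambda=1$ yield the required scenarios, at distance $h_r^3=t^{3^r}$. □

*Remark 1* By monotonicity, the extreme values of $F$ are attained at two known opposite vertices of $\Theta$. So the example meets all four assumptions (i)–(iv) under which Černý and Hladík (2015, Sect. 1.5) apply Binary Search. Yet a change of $2^{-3^{k/3}}$ in one coefficient can move the optimal value from $0$ to $\frac12$.

### 3.2 The decomposition into polytopes does not extend

With intervals only in $b$ or only in $c$, at most $2^n$ polytopes describe $\Theta^*$ exactly. With intervals in $A$, no comparable bound holds even for approximate descriptions.

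**Theorem 2** *Consider the program of Theorem 1 with demand $f_0=\frac18$. If convex sets $C_1,\dots,C_N$ satisfy*

$$\Theta^*\subseteq C_1\cup\dots\cup C_N\subseteq\{\theta\in\Theta:\ |F(\theta)-f_0|<\tfrac18\},$$

*then $N\ge2^{3^{r-1}-2}$.*

*Proof* Fix the first $r-1$ blocks as in (4) with $t=\frac14$, and write $h=h_r=4^{-3^{r-1}}$. For $a\in[\frac14,\frac12]$, let $\theta(a)$ be the scenario whose last block is

$$(a,\ a,\ a+a^2+\tfrac12a^2h).$$

Since $h\le a$, formula (3) gives $G_r=h/2$. Hence $\theta(a)\in\Theta^*$ by (5).

Suppose that $|a-a'|\ge\sqrt h$, and put $\bar a=(a+a')/2$. At the midpoint of $\theta(a)$ and $\theta(a')$ we have $\alpha_r=\beta_r=\bar a$ and

$$\gamma_r\ge\bar a+\bar a^2+\tfrac14(a-a')^2\ge\bar a+\bar a^2+\bar a^2h.$$

By (3) and monotonicity, $G_r\ge h$ there, and so $F\ge\frac14$. Thus no $C_i$ contains both $\theta(a)$ and $\theta(a')$. The interval $[\frac14,\frac12]$ contains at least $1/(4\sqrt h)=2^{3^{r-1}-2}$ points spaced $\sqrt h$ apart. □

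*Remark 2* Lubin et al. (2022) show that if a set contains $N$ points whose pairwise midpoints all lie outside it, then every mixed-integer convex formulation of the set has at least $\log_2N$ integer variables. So any such formulation of a set between the two bounds in Theorem 2 needs at least $3^{r-1}-2$ integer variables.

### 3.3 Testing continuity and the Lipschitz condition

Our second construction makes the regularity of $F$ reflect the solvability of a quadratic system. Let $P_l$ be finitely many integer polynomials of degree at most two in $t_1,\dots,t_q$. Let $M$ be the set of pairs $(i,j)$, $i\le j$, such that $t_it_j$ occurs in some $P_l$. If there is no such pair, take $M=\{(1,1)\}$. Put

$$\nu=\max_{t\in[0,1]^q}\ \min_l P_l(t).$$

**Theorem 3** *In polynomial time one can construct an interval LP with integer data, $k=q+2|M|+2$ intervals, and nonempty, uniformly bounded feasible sets, such that:*

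(a) *if $\nu>0$, then $F$ is discontinuous;*

(b) *if $\nu=0$, then $F$ is continuous but not Lipschitz;*

(c) *if $\nu<0$, then $F$ is Lipschitz, and if moreover $\nu>-1$, every Lipschitz constant is at least $1/|\nu|$.*

*Proof* Let $\Lambda\ge2$ be an integer that bounds the sum of the absolute values of the coefficients of each $P_l$. Obtain the linear form $\hat P_l(z,x,y)$ from $P_l$ by replacing the monomials $1,t_i,t_it_j$ with $z,x_i,y_{ij}$. Throughout, $(i,j)$ runs over $M$.

The interval parameters are $t_i,\alpha_{ij},\beta_{ij},\eta\in[0,1]$ and $\zeta\in[-2,|M|+1]$. The nonnegative variables are $z,g,e,\sigma,x_i,w_{ij},u_{ij},v_{ij}$, and we write $y_{ij}=v_{ij}-u_{ij}$. Maximize $g$ subject to

$$
\begin{aligned}
&z\le1,\qquad g\le z,\qquad e\le2z,\qquad w_{ij}\le2z,\\
&x_i=t_iz\ \ (1\le i\le q),\qquad u_{ij}=\alpha_{ij}w_{ij},\qquad v_{ij}=\beta_{ij}(w_{ij}+x_j),\qquad \sigma=\eta(z+g),\\
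&|w_{ij}-z|\le e,\qquad |u_{ij}-x_i|\le e,\\
&2g+12\Lambda e\le\hat P_l(z,x,y)+\sigma\quad\text{for all } l,\\
&\zeta z+\sigma\le\textstyle\sum y_{ij}.
\end{aligned}
$$

Zero is feasible and all variables are bounded. The idea is that $y_{ij}$ is close to $t_it_j$ unless some $|\beta_{ij}-\alpha_{ij}|$ is large. In the latter case, moving $w_{ij}$ creates slack in the last constraint, which makes the optimal value stable.

*Step 1. Reformulation.* All constraints except $z\le1$ are homogeneous, and $z=0$ forces $g=0$. Hence, if $F(\theta)>0$, the optimum has $z=1$. For $z=1$ we have

$$y_{ij}=(\beta_{ij}-\alpha_{ij})w_{ij}+\beta_{ij}t_j,$$

and we may take $e=\max_{ij}\max\{|w_{ij}-1|,|\alpha_{ij}w_{ij}-t_i|\}$. With these substitutions, define

$$
\begin{aligned}
U(\theta,w,g)&=\min_l\hat P_l(1,t,y)+\eta(1+g)-2g-12\Lambda e,\\
V(\theta,w,g)&=\textstyle\sum y_{ij}-\eta(1+g)-\zeta.
\end{aligned}
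$$

Then $F(\theta)$ is the largest $g\in[0,1]$ such that $U\ge0$ and $V\ge0$ for some $w\in[0,2]^M$. If there is no such $g$, then $F(\theta)=0$.

*Step 2. An estimate at the optimum.* Suppose that $F(\theta)=g>0$ is attained at $w$. Put

$$\rho=\max\{\eta,\ \max_{ij}|\beta_{ij}-\alpha_{ij}|\}\le1.$$

We have $|\alpha_{ij}-t_i|\le|\alpha_{ij}w_{ij}-t_i|+|w_{ij}-1|\le2e$, and therefore $|y_{ij}-t_it_j|\le3\rho+2e$. Also $\eta(1+g)\le2\rho\le\Lambda\rho$. So $U\ge0$ implies

$$2g+10\Lambda e\le\nu+4\Lambda\rho. \tag{6}$$

As $\nu\le\Lambda$, this gives $e\le\frac12$. If $\nu\le0$, it also gives $\rho\ge(2g+|\nu|)/(4\Lambda)>0$.

*Step 3. Upper estimates for $\nu\le0$.* Let $\Gamma\ge1$ be a Lipschitz constant of $U$ and $V$ in $(\theta,w)$, valid for all $g\in[0,1]$. Keep $\theta,w,g$ from Step 2, and take any $\theta'\in\Theta$. Put

$$\Delta=\|\theta-\theta'\|,\qquad \lambda=\Gamma\Delta/\rho\ge\Delta,\qquad g'=g-2\Gamma\lambda.$$

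We claim that $F(\theta')\ge g'$. This is trivial if $g'\le0$, so assume $g'>0$. Then $\lambda\le\frac12$.

If $\rho=\eta$, put $w'=w$. Otherwise choose $(i,j)$ with $|\beta_{ij}-\alpha_{ij}|=\rho$, and obtain $w'$ by moving $w_{ij}$ by $\lambda$ in the direction of the sign of $\beta_{ij}-\alpha_{ij}$. Since $e\le\frac12$, we have $w'\in[0,2]^M$. In both cases

$$V(\theta,w',g')\ge\rho\lambda=\Gamma\Delta,$$

so $V(\theta',w',g')\ge0$. Lowering $g$ raises $U$ by at least the same amount, so $U(\theta',w',g')\ge2\Gamma\lambda-\Gamma\lambda\ge0$. This proves the claim.

Combining the claim with Step 2, we get

$$F(\theta)-F(\theta')\le\frac{8\Lambda\Gamma^2\,\|\theta-\theta'\|}{2F(\theta)+|\nu|}\qquad\text{whenever }F(\theta)>0.$$

Recall that $F\ge0$. If $\nu<0$, it follows that $F$ is Lipschitz. If $\nu=0$, then $F(\theta)-F(\theta')\le F(\theta)$ gives $|F(\theta)-F(\theta')|^2\le4\Lambda\Gamma^2\|\theta-\theta'\|$, so $F$ is continuous.

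*Step 4. Lower estimates.* Choose $t$ attaining $\nu$, and put

$$\alpha_{ij}=\beta_{ij}=t_i,\qquad \zeta=\textstyle\sum t_it_j-\eta-s,\qquad |s|\le1.$$

Then $y_{ij}=t_it_j$ and $V=s-\eta g$ for every $w$. If all $w_{ij}=1$, then $e=0$ and $U=\nu+\eta(1+g)-2g$.

If $\nu>0$, take $\eta=0$. Then $F\ge\min\{1,\nu/2\}$ for $s=0$, while $F=0$ for $s<0$. This proves (a).

If $-1<\nu\le0$, take any $\eta\in(|\nu|,1]$. Then $F=s/\eta$ for all small $s\ge0$, so every Lipschitz constant is at least $1/\eta$. Letting $\eta\to|\nu|$ completes (b) and (c). □

**Corollary 1** *For every $q\ge2$ there is an interval LP with $k=3q$ intervals, $O(q)$ rows and columns, and integer data of magnitude $O(q)$, whose optimal value function is Lipschitz but has no Lipschitz constant below $2^{2^{q-1}}$.*

*Proof* Apply Theorem 3 to the polynomials

$$2t_1-1,\qquad t_{i+1}-t_i^2\quad(1\le i<q),\qquad -t_q.$$

They cannot all be nonnegative, so $\nu<0$. The point $t_i=2^{-2^{i-1}}$ shows that $\nu\ge-2^{-2^{q-1}}$. □

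**Corollary 2** *For interval LPs with integer data and nonempty, uniformly bounded feasible sets, deciding whether $F$ is continuous is $\forall\mathbb R$-hard. Deciding whether $F$ is Lipschitz is $\forall\mathbb R$-hard even if $F$ is known to be continuous.*

*Proof* It is $\exists\mathbb R$-hard to decide whether there are points in the plane with prescribed nonzero orientations of all triples (Mnëv 1988; Shor 1991; see Matoušek 2014). Orientations are signs of quadratic polynomials, and the points can be scaled into the unit square. Thus deciding $\nu>0$ is $\exists\mathbb R$-hard. By Theorem 3, this condition is equivalent to discontinuity.

It is also $\exists\mathbb R$-hard to decide solvability in $[\frac12,2]^q$ of a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ (Abrahamsen et al. 2022). Rescale the variables to $[0,1]$, clear denominators, and include both $P$ and $-P$ for each equation $P=0$. Then $\nu\le0$, so $F$ is continuous. The system is solvable exactly when $\nu=0$, that is, when $F$ is not Lipschitz. □

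## 4 Good news

### 4.1 The examples have the right order of growth

**Theorem 4** *Suppose that $F$ is finite and continuous on $\Theta$.*

(a) *$F$ is Hölder with exponent $1/D$, where $D=2^{O(k)}$ is a power of two depending only on $k$.*

(b) *For rational data, the constant in (a) can be taken to be $K=2^{2^{O(k)}L^{O(1)}}$.*

(c) *For rational data, if $F$ is Lipschitz, then it has a Lipschitz constant of the same form.*

We use the following case of effective quantifier elimination (Basu et al. 2006, Theorem 14.16).

**Fact 1** *Let a subset of $\mathbb R$ or $\mathbb R^2$ be defined by $p\ge1$ existential quantifiers followed by a Boolean combination of sign conditions on polynomials of degree at most three. Then it has a quantifier-free description by polynomials of degree $2^{O(p)}$. If the given coefficients are integers of bit-size at most $\tau$, the new ones can be taken to be integers of bit-size $\tau2^{O(p)}$. Neither bound depends on the number of polynomials.*

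The main task is to reduce the number of quantifiers to $O(k)$, independently of $m$ and $n$.

*Proof of Theorem 4* *Step 1. Differences of optimal values.* For $S\subseteq\{1,\dots,n\}$, call a scenario *$S$-optimal* if there are $x,y$ with

$$Ax=b,\quad x\ge0,\quad x_l=0\ \ (l\notin S),\qquad A^Ty\le c,\quad (A^Ty)_l=c_l\ \ (l\in S). \tag{7}$$

In that case $F=c^Tx=b^Ty$. By duality, every scenario is $S$-optimal for some $S$.

Let $\theta$ and $\theta'$ both be $S$-optimal, with solutions $(x,y)$ and $(x',y')$. From $y^TAx'=c^Tx'$ and $A'x'=b'$ we get

$$F(\theta')-F(\theta)=(c'-c)^Tx'+y^T(b'-b)-y^T(A'-A)x'.$$

Suppose further that $\theta$ and $\theta'$ differ in exactly one coordinate $\theta_j$. Put $\delta=|\theta_j'-\theta_j|$ and $h=|F(\theta')-F(\theta)|$. Then

$$h=\delta\,|\pi\xi|, \tag{8}$$

where $\pi$ is $1$ or an entry of $y$, and $\xi$ is $1$ or an entry of $x'$; which ones depends only on $j$. For fixed $S$ and $j$, let $E$ be the set of all pairs $(\delta,h)$ that arise in this way.

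*Step 2. A description with few variables.* For each of the $k$ non-crisp entries $A_{il}$, introduce new variables for the products $A_{il}x_l$ and $A_{il}y_i$, and for their primed counterparts. Both copies of (7) then become linear in all the unknowns, including $b,c,b',c'$. The conditions that $\theta,\theta'$ lie in $\Theta$ and agree outside coordinate $j$ are linear too.

Project the resulting polyhedron onto the new variables, their factors, and $\theta_j,\theta_j',\pi,\xi$. The image is a polyhedron in at most $10k+4$ variables. For rational data, each of its defining inequalities can be taken to have bit-size $L^{O(1)}$ (Schrijver 1986, Theorem 10.2).

Now restore the $4k$ equations that define the products, and add (8) and $\delta=|\theta_j'-\theta_j|>0$. This defines $E$ with $O(k)$ existential quantifiers and polynomials of degree at most three. By Fact 1, $E$ has a quantifier-free description by nonzero polynomials of degree at most $D=2^{O(k)}$, where we take $D$ to be a power of two.

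*Step 3. The exponent.* We claim that $h^D/\delta$ is bounded on $E$. For a nonempty fibre, put $\omega(\delta)=\sup\{h:(\delta,h)\in E\}$. As $F$ is uniformly continuous, $\omega$ is bounded and tends to $0$ as $\delta\to0$. Each $(\delta,\omega(\delta))$ is a boundary point of $E$, so it is a zero of one of the describing polynomials.

If the claim fails, there is a sequence $\delta\to0$ along which $\omega(\delta)^D/\delta\to\infty$ and $Q(\delta,\omega(\delta))=0$ for one fixed describing polynomial $Q$. After dividing $Q$ by a power of $\delta$, we may assume that $Q(0,h)$ is not identically zero. Then $|Q(0,h)|\ge c_1h^D$ for small $h>0$, with $c_1>0$. On the other hand, along the sequence,

$$|Q(0,\omega)|=|Q(0,\omega)-Q(\delta,\omega)|\le c_2\delta.$$

This contradiction proves the claim.

*Step 4. The constant.* Let $N=D$ for parts (a) and (b), and let $N=1$ for part (c). The set $\{h^N/\delta:(\delta,h)\in E\}$ is bounded. Using $\log_2N$ squarings, it too can be defined with $O(k)$ existential quantifiers and degree at most three.

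For rational data, Fact 1 shows that its supremum, if the set is nonempty, is a root of a nonzero integer polynomial with coefficients of bit-size $2^{O(k)}L^{O(1)}$. Cauchy's root bound now gives

$$h\le K_0\,\delta^{1/N}\quad\text{on every set }E,\qquad K_0=2^{2^{O(k)}L^{O(1)}}. \tag{9}$$

For real data, (9) holds with some finite $K_0$, since there are finitely many sets $E$.

*Step 5. Gluing.* On a segment where only one coefficient varies, the $S$-optimal scenarios form a union of at most two intervals. For an entry of $b$ or $c$, this follows from convexity.

For an entry $A_{il}$, suppose that the primal part of (7) has solutions $x^1,x^2$ at values $\lambda_1<\lambda_2$ of this entry. At an intermediate value $\lambda$, their only residuals are in row $i$, and they equal $(\lambda-\lambda_1)x_l^1\ge0$ and $(\lambda-\lambda_2)x_l^2\le0$. So a convex combination of $x^1$ and $x^2$ is a solution at $\lambda$. After adding slack variables, the same argument applies to the dual part, separately for $y_i\ge0$ and for $y_i\le0$.

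The segment is therefore covered by at most $2^{n+1}$ intervals, each with a fixed $S$. Their endpoints cut it into at most $2^{n+2}+1$ pieces. Estimate (9) holds in the interior of each piece, and by continuity on its closure. Any two scenarios are joined by at most $(m+1)(n+1)$ coordinate segments. Summing over all pieces proves the theorem with

$$K=(m+1)(n+1)(2^{n+2}+1)K_0.\qquad\square$$

*Remark 3* For rational data, cover $\Theta$ by a grid of boxes with sides at most $(16K)^{-D}$, and keep those that meet $\Theta^*$. On these boxes $|F-f_0|<\frac18$, and their number is $2^{2^{O(k)}L^{O(1)}}$. So the doubly exponential growth in Theorem 2 is also the worst possible.

**Corollary 3** *For rational interval LPs with $F$ finite on $\Theta$, deciding continuity of $F$ and deciding the Lipschitz condition are both $\forall\mathbb R$-complete.*

*Proof* Hardness is Corollary 2. By Theorem 4, $F$ is continuous if and only if

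$$|F(\theta)-F(\theta')|^D\le K^D\|\theta-\theta'\|\qquad\text{for all }\theta,\theta'\in\Theta.$$

The values of $F$ can be expressed through universally quantified primal-dual optimal pairs. We may enlarge $K$ to a number $2^{2^p}$ with $p$ polynomial in $L$. Then $K$ and the $D$-th powers are obtained by polynomially many squarings. This gives a universal sentence of polynomial length. For the Lipschitz condition, use part (c) of Theorem 4 and replace $D$ by $1$. □

### 4.2 Binary Search needs only continuity

By Corollary 1, the term $\log_2\kappa$ in the step bound of Černý and Hladík can be exponential. By Theorem 1, a finite $\kappa$ need not exist at all. Their method is nevertheless efficient, because it stays on a single segment with rational endpoints.

**Proposition 1** *Let $F$ be finite and continuous on $\Theta$, and let $\theta^0,\theta^1\in\Theta$ be rational scenarios of total bit-size $L$. Then $\lambda\mapsto F((1-\lambda)\theta^0+\lambda\theta^1)$ is Lipschitz on $[0,1]$ with constant $2^{L^{O(1)}}$. Hence, for $f_0$ between $F(\theta^0)$ and $F(\theta^1)$ and $0<\varepsilon<1$, Binary Search finds $\theta$ with $|F(\theta)-f_0|<\varepsilon$ in $L^{O(1)}+\log_2(1/\varepsilon)$ steps.*

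*Proof* Along the segment, every minor of $\begin{pmatrix}A&b\\c^T&0\end{pmatrix}$ is a polynomial in $\lambda$ whose degree and bit-size are $L^{O(1)}$. Cut $[0,1]$ at the roots of those minors that do not vanish identically. On an open piece, all minors have constant sign. After dependent rows are deleted, one basis is therefore optimal throughout the piece, and $F$ is, up to sign, a quotient of two minors.

Write this quotient as $R/Q$ with coprime integer polynomials. They still have polynomial size, by the standard bound on factors. Since $F$ is bounded, $Q$ has no root in the closed piece.

Apply the root separation bound to the product of $Q$ and the polynomials defining the two endpoints (for both bounds see Basu et al. 2006, Chap. 10). It shows that every real root of $Q$ is at distance at least $2^{-L^{O(1)}}$ from the piece. The same holds for a non-real root, because it is separated from its conjugate. Thus $|Q|\ge2^{-L^{O(1)}}$ and $|(R/Q)'|\le2^{L^{O(1)}}$ on the piece. Continuity extends the Lipschitz estimate to $[0,1]$, and each step of Binary Search halves the current interval. □

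## 5 Conclusion

Independence of the intervals does not make a continuous optimal value function tame. With $k$ intervals in the matrix, the worst Hölder exponent is $2^{-\Theta(k)}$. For data of size polynomial in $k$, the worst finite Lipschitz constant is doubly exponential, and so is the number of convex pieces needed to approximate $\Theta^*$ to accuracy $\frac18$. For rational data and finite $F$, continuity and the Lipschitz condition are $\forall\mathbb R$-complete properties. Neither can therefore be characterized by polynomial-time checkable counterexamples unless $\exists\mathbb R=\mathrm{NP}$.

Our bounds match only up to the constant in the exponent. We do not know whether the base $3^{1/3}$ in Theorem 1 is the best possible.
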